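# Finding a Policy with Near-Optimal Reward-Cost Ratio at a Price Independent of the Smallest Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Best arm identification by reward-cost ratio is the one-state case of a control problem in which actions also change the state of the system. We study this problem in finite communicating semi-Markov decision processes with nonnegative, light-tailed rewards and costs and no cycle of zero cost. The player follows a single trajectory and pays for every action she tries. Our algorithm knows only the numbers $S$ and $A$ of states and actions, the accuracy $\epsilon$ and the confidence level $\delta$. With probability at least $1-\delta$, it returns a policy whose ratio is within $\epsilon\max\{1,\rho^*\}$ of the optimum $\rho^*$, after paying $\tilde O(SAH/\epsilon^2+S^2AD/\epsilon)$. Here $D$ is the diameter measured in cost and $H\le D$ is a span parameter. The hidden factors are logarithms of $S$, $A$, $1/\epsilon$ and $1/\delta$ only. Given $H$ and $D$, the bound does not depend, even logarithmically, on the smallest cost, the smallest transition probability or the number of steps. We also prove a worst-case lower bound of $\Omega(SAH/\epsilon^2+SAD/\epsilon)$. The algorithm is therefore minimax optimal up to logarithms when $\epsilon\le H/(SD)$, and up to a further factor $S$ otherwise.**

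## I. Introduction

Many systems are judged by the reward they earn per unit of cost. Qin et al. [1] studied how to identify the arm with the largest ratio of expected reward to expected cost. They stressed that an algorithm should run without knowing instance parameters, and they left open the PAC version and the case of dependent rewards and costs.

In their model a pull has no effect on later pulls. Consider, however, a transmitter that maximizes delivered bits per unit of energy. Probing, retuning, sleeping and transmitting all change its state, so the object to identify is a policy. The energy used by these actions differs by many orders of magnitude, and some are practically free. The natural measure of learning effort is then the total cost paid, which we call the *price*.

Cheap actions are an obstacle to the existing theory. An action of expected cost $10^{-9}$ may have to be tried billions of times, because an equally rare side effect can decide whether it is useful. These trials are affordable only if the player finds an equally cheap way to return to the action, and that route is also unknown. Known guarantees for semi-Markov processes depend on the number of steps or on a positive lower bound on the costs. *Can a near-optimal ratio be found at a price that is unaffected by how widely the scales of the system differ?*

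We show that it can. Each state-action pair has its own scale, the least expected cost of playing it and coming back. This *return cost* bounds the one-step variation of every optimistic value function at that pair. Early visits to a pair therefore waste a bounded total amount, however many there are. The algorithm does not need to estimate the return costs.

Our contributions, all under Assumption 1 below, are as follows.

- We give an exploration rule that covers all stationary behaviors of the system, at a price independent of the smallest cost and transition probability (Theorem 1).
- We add a stopping rule that needs no instance parameters and obtain the price $\tilde O(SAH/\epsilon^2+S^2AD/\epsilon)$ (Theorem 2). Rewards, costs and transitions may be dependent. Even for unit costs, the best single-trajectory identification bound that we know of has order $SAD^2/\epsilon^2$ [9].
- We prove that both terms are necessary in the worst case, except for one factor $S$ in the second (Theorem 3). We do not close that gap.

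Section II reviews related works and Section III formulates the problem. Section IV presents the algorithms, Section V proves the lower bound, and Section VI concludes.

## II. Related Works

**Bandits with costs:** Ratio identification was studied with a fixed budget by Xia et al. [2] and with fixed confidence in [1]. Kanarios et al. [3] and Wu et al. [4] minimize the cost paid for identification, as we do. These models have no state.

**Semi-Markov processes:** Fruit and Lazaric [5] and Gao and Zhou [6] prove regret bounds when the expected holding times are bounded away from zero. Yu et al. [7] prove asymptotic convergence of a Q-learning method.

**Unit costs:** With a simulator, Zurek and Chen [8] obtain the optimal sample complexity in terms of the bias span. Tuynman et al. [9] show that this span cannot be estimated efficiently and that, on a single trajectory, no bound polynomial in $S$, $A$ and the span is possible. They give an online algorithm of order $SAD^2/\epsilon^2$. Our leading term involves only $H$, and the diameter moves to the $1/\epsilon$ term.

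The closest results in spirit are the horizon-free bounds of Li, Wang and Yang [10] and Zhang, Ji and Du [11]. They concern episodic problems with resets, a known horizon and bounded total reward, and have a much larger dependence on $S$ and $A$. For stochastic shortest paths, the bound of Tarbouriech et al. [12] retains a logarithm of the time scale.

We borrow several tools. Optimistic planning follows Jaksch et al. [13]. Exploration bonuses of order $1/n$ are due to Ménard et al. [14]. Sample collection through shortest-path problems appears in [15], and diameter estimation in [9], [15]. Splitting an estimated value function into a fixed part and a correction follows Azar et al. [16]. The new ingredients are the return-cost analysis and a stopping rule based on a relaxed span.

## III. Problem Formulation

There are $S$ states and $A$ actions. When the player takes action $a$ in state $s$, she observes a reward $X$, a cost $C$ and the next state. This triple is drawn afresh from an unknown law depending only on the pair $z=(s,a)$. Its components may be dependent. Write $r(z)$ and $c(z)$ for the mean reward and cost, and $P(\cdot|z)$ for the transition law. There is no reset or simulator.

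For a function $f$ on states, let $\mathrm{sp}(f)=\max f-\min f$. At $z=(s,a)$, let $\Delta f$ be the function $y\mapsto f(y)-f(s)$. Expressions such as $P\Delta f$, $P|\Delta f|$ and $P(\Delta f)^2$ are expectations under $P(\cdot|z)$. Write $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$.

A *flow* is a vector $\mu\ge0$ on pairs with $\langle\mu,P\Delta f\rangle=0$ for all $f$, that is, a stationary occupation measure. It is *normalized* if $\langle\mu,c\rangle=1$.

**Assumption 1:**

(a) *At every pair, each $Y\in\{X,C\}$ is nonnegative and satisfies $\mathbb E e^Y\le1+2\mathbb EY<\infty$.*

(b) *Every state can be reached from every other state under some policy.*

(c) *Every nonzero flow has $\langle\mu,c\rangle>0$.*

Part (a) holds for variables in $[0,1]$ and for exponential variables with mean at most $1/2$. It therefore covers continuous-time processes with arbitrarily large rates. By Jensen's inequality it implies $c<2$. Part (c) allows free actions but no free cycle. We call a model *regular* if it satisfies (b) and (c).

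The optimal ratio $\rho^*$ is the maximum of $\langle\mu,r\rangle$ over normalized flows. Put $\bar\rho=\max\{1,\rho^*\}$. Under a stationary policy $\pi$, total reward divided by total cost converges to $\langle\mu,r\rangle$, where $\mu$ is the normalized flow of the recurrent class entered. Let $\rho(\pi)$ be the smallest of these limits.

Define $T(\rho,f)=r-\rho c+P\Delta f$. Every normalized flow satisfies
$$\langle\mu,T(\rho,f)\rangle=\langle\mu,r\rangle-\rho.\tag{1}$$
Let $d(y,s)$ be the least expected cost of reaching $s$ from $y$, with $d(s,s)=0$. We use two standard facts about regular models.

- **(F1)** For any reward function $r\ge0$, there is an $h$ with $\max_aT(\rho^*,h)(s,a)=0$ for all $s$. This is the optimality equation for communicating models [17], applied to $r-\rho^*c$.
- **(F2)** The function $f=d(\cdot,s)$ satisfies $\min_a(c+P\Delta f)(y,a)=0$ for $y\ne s$, and a minimizing stationary policy reaches $s$ almost surely [18].

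**Definition 1:** *The diameter and span parameters are*
$$D=1+\max_{y,s}d(y,s),\qquad H=1+\frac{\min\{\mathrm{sp}(f):T(\rho^*,f)\le0\}}{\bar\rho}.\tag{2}$$

Fix a minimizer $h^*$ in (2). Its span is at most that of any optimal bias function. Lemma 1 below, applied to $-h^*$, gives $H\le D$.

**Problem definition:** *A policy is $\epsilon$-optimal if $\rho(\pi)\ge\rho^*-\epsilon\bar\rho$. An algorithm is $(\epsilon,\delta)$-PAC if, with probability at least $1-\delta$, it stops and returns such a policy. We aim to minimize its price, the sum of all costs incurred before stopping.*

## IV. Algorithm Design

We first design a sampling rule that reaches a given level of coverage. We then let the data decide which level is needed.

Throughout, $\epsilon,\delta\in(0,1)$, and $\Gamma$ is a sufficiently large absolute constant. Within proofs, $O(\cdot)$ and $\lesssim$ hide absolute constants that do not depend on $\Gamma$.

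### A. Preliminaries

The *return cost* of $z=(s,a)$ is
$$R(z)=c(z)+\sum_yP(y|z)\,d(y,s).\tag{3}$$
Assumption 1 gives $0<R(z)\le2D$.

**Lemma 1:** *In a regular model, suppose $\rho\ge0$ and $\rho c+P\Delta f\ge0$ at every pair. Then $\mathrm{sp}(f)\le\rho(D-1)$, and at every pair*
$$\rho c+P\Delta f\le\rho R,\qquad P|\Delta f|\le2\rho R.$$

*Proof:* Summing the hypothesis along a cheapest route from $y$ to $s$ gives $f(y)-f(s)\le\rho\,d(y,s)$. This bounds the span. It also gives $P(\Delta f)_+\le\rho(R-c)$, and hence the first inequality. Finally, $P|\Delta f|=2P(\Delta f)_+-P\Delta f\le2\rho(R-c)+\rho c$. ∎

**Lemma 2:** *For every flow $\mu$ of any finite model and every $f$,*
$$\langle\mu,P(\Delta f)^2\rangle\le2\,\mathrm{sp}(f)\langle\mu,(P\Delta f)_+\rangle,\qquad\langle\mu,P|\Delta f|\rangle\le2S\langle\mu,(P\Delta f)_+\rangle.\tag{4}$$

*Proof:* Shift $f$ so that $\max f=0$. Averaging the identity $(\Delta f)^2=\Delta(f^2)-2f(s)\Delta f$ gives the first bound.

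The second is a stationary form of Doob's upcrossing argument. Let $x<x'$ be consecutive values of $f$. Let $F_x$ be the mass that $\mu$ sends in one step from $\{f\le x\}$ to $\{f>x\}$, and put $g=\min\{f,x\}$.

We have $\Delta g\le0$ at states with $f>x$. Since $\mu$ is a flow, it follows that $\langle\mu,\mathbf 1_{f\le x}P\Delta g\rangle\ge0$. At states with $f\le x$ we have $\Delta f(y)=\Delta g(y)+(f(y)-x)_+$. Therefore
$$(x'-x)F_x\le\langle\mu,\mathbf 1_{f\le x}P\Delta f\rangle\le\langle\mu,(P\Delta f)_+\rangle.$$
There are fewer than $S$ such inequalities. Their left sides sum to $\langle\mu,P(\Delta f)_+\rangle=\frac12\langle\mu,P|\Delta f|\rangle$. ∎

Next we construct confidence sets. Put
$$J=\Big\lceil\log_2\frac{\Gamma S}{\epsilon}\Big\rceil,\quad\lambda=2^{-J},\quad\ell=\log\frac{16S^2A(J+1)}{\delta},\quad L=9\ell,\quad\beta=SL.$$
Let $n=n(z)$ be the current number of plays of $z$, and let $\hat r,\hat c,\hat P$ be the empirical means. Define $e_n(q)=\lambda\sqrt q+\sqrt{L/n}$. For each parameter $p\in\{c(z),P(y|z)\}$, with estimate $\hat p_n$ after $n$ plays, form the interval
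$$I_n=\{q\ge0:|\sqrt q-\sqrt{\hat p_n}|\le3e_n(\hat p_n)\}.$$
A model $(c,P)$ is *plausible* if each of its parameters lies in all the intervals formed for it so far. The relative widths stop shrinking at order $\lambda$. This makes the intervals valid for all $n$ without a $\log\log n$ correction, which would reintroduce the number of steps.

We use the following standard inequality (see [19]). If $Z_t$ is adapted, $|Z_t|\le b$ and $\alpha\in(0,1]$, then with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_{t\le\tau}(Z_t-\mathbb E_{t-1}Z_t)\Big|\le\frac\alpha b\sum_{t\le\tau}\mathbb E_{t-1}Z_t^2+\frac{b\ell}\alpha\quad\text{for all }\tau.\tag{5}$$
It follows from Ville's inequality and $e^x\le1+x+x^2$ for $x\le1$.

**Lemma 3:** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the true and empirical models are always plausible and the following holds. For all pairs, all $n\ge1$ and all $\alpha\in\{1,\frac12,\dots,\lambda\}$,*
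$$|\bar Y_n-\mathbb EY|\le\alpha\,\mathbb EY+\frac{\ell}{\alpha n},\tag{6}$$
$$|(\hat P-P)\Delta h^*|\le\frac{\alpha P(\Delta h^*)^2}{\bar\rho D}+\frac{\bar\rho D\ell}{\alpha n},\tag{7}$$
*where $Y$ is the reward, the cost or the indicator of any next state.*

*Moreover, let $(c,P)$ and $(c',P')$ be any two plausible models, and let $W>0$ with $\mathrm{sp}(f)\le W$. At every pair with $n\ge1$,*
$$|c'-c|\le c/8+O(L/n),\tag{8}$$
$$|(P'-P)\Delta f|\le15\lambda P|\Delta f|+\frac{P(\Delta f)^2}{64W}+O\Big(\frac{\beta W}{n}\Big).\tag{9}$$
*If all counts are positive, every flow $\mu$ of $P$ satisfies*
$$\langle\mu,|(P'-P)\Delta f|\rangle\le\tfrac18\langle\mu,(P\Delta f)_+\rangle+O(\beta W)\langle\mu,1/n\rangle.\tag{10}$$

*Proof:* For $|t|\le1$ we have $e^{tY}-1-tY\le t^2(e^Y-1-Y)$. Thus Assumption 1(a) gives $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\mathbb EY}$, and Ville's inequality gives (6). Inequality (7) is a case of (5). The total failure probability is at most $2SA(S+3)(J+1)e^{-\ell}\le\delta/2$.

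We next deduce $|\sqrt{\hat p_n}-\sqrt p|\le e_n(p)$. If $p\le\ell/n$, take $\alpha=1$ to get $|\hat p_n-p|\le2\ell/n$, which suffices. Otherwise, take the smallest grid point $\alpha\ge\sqrt{\ell/(np)}$. Then $|\hat p_n-p|\le\lambda p+3\sqrt{p\ell/n}$, and we divide by $\sqrt p$.

The function $e_n$ is $\lambda$-Lipschitz in $\sqrt q$. Hence, for all $m\ge n$, both $\sqrt p$ and $\sqrt{\hat p_m}$ lie within $2e_n(p)\le3e_n(\hat p_n)$ of $\sqrt{\hat p_n}$. This proves plausibility.

For $q,q'\in I_n$, the same Lipschitz property gives $|\sqrt{q'}-\sqrt q|\le6e_n(\hat p_n)\le7e_n(q)$. So
$$|q'-q|\le15\lambda q+14\sqrt{qL/n}+98L/n.$$
The AM–GM inequality now gives (8). Multiplying by $|\Delta f(y)|$, applying AM–GM and summing over $y$ gives (9). Finally, (10) follows from (9) and (4), because $30S\lambda+1/32\le1/8$. ∎

### B. Algorithm Design with a Known Target Level

Imagine that playing $z$ ends the game with probability $k(z)=\min\{1,\beta/n(z)\}$, where $k=1$ if $n=0$. The player tries to end this game as cheaply as possible. Her optimistic cost is the solution of
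$$V(s)=\min_a\,(1-k(s,a))\min_{(\tilde c,\tilde P)\text{ plausible}}\Big[\tilde c(s,a)+\sum_y\tilde P(y|s,a)V(y)\Big].\tag{11}$$
Call $v=\min_sV(s)$ the *level*.

---
**Algorithm 1** Cheapest-Route Exploration

**Input:** $S,A,\epsilon,\delta$ and a target level $u$.

1. Solve (11). If no model is plausible, halt with failure.
2. If $v\ge u$, stop.
3. Play an action attaining the minimum in (11) at the current state.
4. Update the counts and intervals, and return to Line 1.
---

Since $k>0$, the right side of (11) is a monotone contraction. Over time $k$ decreases and the plausible sets shrink. Hence $V$ is unique, nonnegative and nondecreasing in time. Rearranging (11) shows that every plausible model satisfies
$$c+P\Delta V\ge kv\ge0.\tag{12}$$
If $v>0$, then all counts exceed $\beta$, and every flow of every plausible model satisfies
$$\langle\mu,1/n\rangle\le\frac{\langle\mu,c\rangle}{\beta v}.\tag{13}$$
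Thus a high level certifies that all flows have been well sampled.

**Theorem 1:** *Under Assumption 1, fix $u\ge D$. With probability at least $1-\delta$, the event $\mathcal E$ holds and Algorithm 1 reaches level $u$ after finitely many steps, at price $O(S^2AL\,u\log(2SA))$.*

*Proof:* Let $z_t=(s_t,a_t)$ be the pair played at step $t$, and let $V_t$ be the function used to choose it. Put $W=2u$. On $\mathcal E$, (12) and Lemma 1 give $\mathrm{sp}(V_t)\le D$, so $V_t\le W$ at every step played. Consider the first $\tau$ steps, for any finite $\tau$ up to stopping, and write $Q=\sum_{t\le\tau}c(z_t)$.

**Step 1: Sums along the trajectory.** Let $f_t$ be either the sequence $V_t$ or one of the $S$ constant sequences $d(\cdot,s)$. Each is predictable, nondecreasing in $t$, takes values in $[0,W]$ and satisfies $c+P\Delta f_t\ge0$. Its observed increments sum to
$$f_\tau(s_{\tau+1})-f_1(s_1)-\sum_{t=2}^{\tau}(f_t-f_{t-1})(s_t)\in[-(S+1)W,\,W].$$
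Likewise, the observed increments of $f_t^2$ sum to at most $W^2$.

Put $U=\sum_tP(\Delta f_t)^2$, with each term evaluated at $z_t$. We have
$$P(\Delta f_t)^2\le P\Delta(f_t^2)+2Wc,\qquad(\Delta(f_t^2))^2\le4W^2(\Delta f_t)^2.$$
Applying (5) to the increments of $f_t^2$, with $b=W^2$ and $\alpha=1/8$, gives $U\le W^2+U/2+8W^2\ell+2WQ$. Now apply (5) to the increments of $f_t$, with $b=W$ and $\alpha=1/32$. We obtain
$$U\le4WQ+18W^2\ell,\qquad\Big|\sum_tP\Delta f_t\Big|\le Q/8+O(\beta W).\tag{14}$$
Formally, we stop the martingales for $V_t$ if it becomes undefined or exceeds $W$. These applications of (5) fail with total probability at most $4(S+1)e^{-\ell}\le\delta/2$.

For $f=d(\cdot,s)$, the nonnegative quantity $c+P\Delta f$ equals $R$ at state $s$. Thus (14) gives
$$\sum_an(s,a)R(s,a)\le2Q+O(\beta W)\quad\text{for every }s.\tag{15}$$

**Step 2: Waste in one step.** Let $\sigma_t=(c+P\Delta V_t)(z_t)$, and let $n$ be the count of $z_t$ before the step. We claim that, for some $B=O(\beta W)$ with $B\ge\beta W$,
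$$\sigma_t\le\frac c8+30\lambda R+\frac{P(\Delta V_t)^2}{64W}+\min\Big\{R,\frac Bn\Big\}.\tag{16}$$
Lemma 1 gives $\sigma_t\le R$. Since $R\le W$, this proves the claim when $n\le\beta$.

For $n>\beta$, let $(\tilde c,\tilde P)$ attain the minimum in (11). Then $\tilde c\le c<2$ and
$$\tilde c+\tilde P\Delta V_t=k(\tilde c+\tilde PV_t)\lesssim\beta W/n.$$
Add (8) and (9), and use $P|\Delta V_t|\le2R$ from Lemma 1. This proves (16) with $B/n$ in place of the minimum. Together with $\sigma_t\le R$, it proves the claim.

**Step 3: Summation.** For a pair played $N$ times,
$$\sum_{n=0}^{N-1}\min\{R,B/n\}\le2B+B\log_+(NR/B)\lesssim\beta W\log\Big(2+\frac Q{\beta W}\Big),$$
where the last step uses (15).

By (14), $\sum_t\sigma_t\ge7Q/8-O(\beta W)$. By (14), (15) and $60S\lambda\le1/16$, the first three terms of (16) sum to at most $Q/4+O(\beta W)$. Therefore
$$\frac Q{\beta W}\lesssim SA\log\Big(2+\frac Q{\beta W}\Big),$$
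which implies $Q\lesssim SA\beta W\log(2SA)$.

This holds for every $\tau$ up to stopping. Since all return costs are positive, (15) forces the algorithm to stop. By (6) with $\alpha=1$, the realized price is at most $2Q+SA\ell$. ∎

**Remark 1.** The usual analysis sums $B/n$ and obtains $B\log N$, which can be arbitrarily large at a fixed price. The return cost enters twice to prevent this. It caps each early term, and it limits the total number of visits through (15).

### C. Algorithm Design with Unknown Parameters

The level needed for identification depends on $H$ and $D$. When the empirical model is regular, let $\hat T$, $\hat\rho$, $\hat h$ and $\hat D$ denote its residual, optimal ratio, solution of (F1) and diameter parameter. The span can change abruptly under small perturbations of the model, so we use a relaxed version:
$$\hat H=1+\frac{\min\{\mathrm{sp}(f):\hat T(\hat\rho+\epsilon m,f)\le0\}}{m},\qquad m=\max\{1,\hat\rho\}.\tag{17}$$
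The function $\hat h$ is feasible in this linear program, so $\hat H\le\hat D$.

---
**Algorithm 2** Ratio Identification with Unknown Parameters

**Input:** $S,A,\epsilon,\delta$.

1. Follow the sampling rule of Algorithm 1 until all counts are positive, the empirical model is regular, and
$$v\ge\Gamma\Big(\frac{\hat H}{S\epsilon^2}+\frac{\hat D}{\epsilon}\Big).\tag{18}$$
2. Return a policy with $\hat\pi(s)\in\arg\max_a\hat T(\hat\rho,\hat h)(s,a)$.
---

We first show that a high level makes the empirical diameter reliable.

**Lemma 4:** *There are absolute constants $K_0,K_1\ge1$ with the following property. Let $M=(c,P)$ and $M'=(c',P')$ be plausible. If $M$ is regular and $v\ge K_0D_M$, then $M'$ is regular and $D_{M'}\le K_1D_M$.*

*Proof:* By (13), $M'$ has no free cycle. Fix distinct states $s_0,y$. Let $f=d_M(\cdot,y)$, and let $\pi$ be the policy in (F2) for $M$, so that $P\Delta f=-c$ on its pairs.

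Consider the chain that follows $\pi$ in $M'$ away from $y$, and jumps from $y$ to $s_0$. Take the stationary law of any of its recurrent classes. Let $q$ be the mass at $y$, and let $\mu$ be the remaining mass, placed on the pairs $(s,\pi(s))$. Put
$$E=\langle\mu,|(P'-P)\Delta f|\rangle,\qquad F=\beta D_M\langle\mu,1/n\rangle.$$
Apply (10) with the roles of the models exchanged, treating the jump as an extra action on which they agree. The total positive drift of $f$ is at most $E+qD_M$. Thus $E\le(E+qD_M)/8+O(F)$.

Stationarity gives $\langle\mu,P'\Delta f\rangle=-qf(s_0)$, so $\langle\mu,c\rangle\le E+qD_M$. With (8), we obtain $\langle\mu,c'\rangle\lesssim qD_M+F$.

Lemma 1 in $M$ gives $\mathrm{sp}(V)\le D_M$. Averaging (12) in $M'$ therefore yields
$$\frac{v}{D_M}F\le\langle\mu,c'\rangle+qD_M\lesssim qD_M+F.$$
For large $K_0$, this implies $F\lesssim qD_M$. If $q$ were zero, then $\mu$ would be a probability vector and $F>0$, a contradiction. So every recurrent class contains $y$. By the renewal-reward theorem, the expected cost from $s_0$ to $y$ is $\langle\mu,c'\rangle/q\lesssim D_M$. ∎

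**Theorem 2:** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 stops, returns an $\epsilon$-optimal policy, and pays*
$$O\left(\Big(\frac{SAH}{\epsilon^2}+\frac{S^2AD}{\epsilon}\Big)\log(2SA)\Big(\log\frac{2SA}\delta+\log\log\frac4\epsilon\Big)\right).$$

*Proof:* Couple the algorithm with Algorithm 1 run to level
$$u=K_2\Gamma\Big(\frac H{S\epsilon^2}+\frac D\epsilon\Big),$$
where $K_2\ge1$ is an absolute constant chosen in Step 4. We work on the event of Theorem 1.

Divide all rewards, ratios and bias functions by $\bar\rho$, and divide $m$ likewise. Then $\rho^*\le1$, $\mathrm{sp}(h^*)\le H$ and $|m-1|\le|\hat\rho-\rho^*|$. Inequality (6) remains valid. Put $\eta=\epsilon/\sqrt\Gamma$.

Steps 1–3 concern any time at which
$$v\ge\frac{\Gamma D}{K_1\epsilon}.\tag{19}$$
At such a time $D/v\lesssim\eta$. By Lemma 4, the empirical model is regular and $\hat D\le K_1D$. Define
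$$\xi=|\hat r-r|+|\hat c-c|+|(\hat P-P)\Delta h^*|,\qquad\omega(G)=\eta+\frac{G}{\eta Sv}.$$
For $\max\{1,\epsilon D\}\le G\le(K_1+1)D$, condition (19) gives $\omega(G)\lesssim\Gamma^{-1/2}$. For such $G$, use (6) with $\alpha$ within a factor two of $\eta$, and (7) with $\alpha$ within a factor two of $\eta D/G$. The grid contains such values. We get
$$\xi\lesssim\eta\Big(r+c+\frac{P(\Delta h^*)^2}G\Big)+\frac{G\ell}{\eta n}.\tag{20}$$
By (13), the last term averages to at most $\omega(G)$ under any normalized flow of either model.

**Step 1: An empirical solution of small span.** Let $G_0=H+\epsilon D$ and $e=(\hat T(\rho^*,h^*))_+$, so that $e\le\xi$. Regard $e$ as a reward in the empirical model. Let $x$ be its optimal ratio, $\mu$ an optimal normalized flow, and $g$ a solution of (F1). Then $f_0=h^*+g$ satisfies
$$\hat T(\rho^*+x,f_0)\le0,\qquad\mathrm{sp}(f_0)\le H+x\hat D,\tag{21}$$
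where the span bound uses Lemma 1. In particular, $\langle\mu,\hat r\rangle\le\hat\rho\le1+x$.

Since $\hat P\Delta h^*\le\hat c+e$, Lemma 2 gives $\langle\mu,\hat P(\Delta h^*)^2\rangle\le2H(1+x)$. Also, (6) with $\alpha=1/2$ gives
$$r+c\lesssim\hat r+\hat c+\ell/n,\qquad P(\Delta h^*)^2\lesssim\hat P(\Delta h^*)^2+\beta H^2/n.$$
Averaging (20) with $G=G_0$ yields $x\lesssim\eta(1+x+H/v)+\omega(G_0)$. Hence $x\lesssim\omega(G_0)$. For large $\Gamma$, it follows that $\hat\rho\le2$ and $m\le2$.

**Step 2: The error of the returned policy.** Let $(\rho,f)$ satisfy $\hat T(\rho,f)\le0$ and $0\le\rho\le4$. By Lemma 1 in the empirical model, $g=f-h^*$ has span $O(D)$. For a normalized flow $\mu$ of the true model, put
$$E=\langle\mu,|\hat T(\rho,f)-T(\rho,f)|\rangle,\qquad\mathrm{loss}(\mu)=\rho^*-\langle\mu,r\rangle.$$
We have $P\Delta g=T(\rho,f)-T(\rho^*,h^*)+(\rho-\rho^*)c$. Since $\hat T(\rho,f)\le0$ and $T(\rho^*,h^*)\le0$, identity (1) gives
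$$\langle\mu,(P\Delta g)_+\rangle\le E+\mathrm{loss}(\mu)+|\rho-\rho^*|.\tag{22}$$
On the other hand, $E\le4\langle\mu,\xi\rangle+\langle\mu,|(\hat P-P)\Delta g|\rangle$. Apply (10), (13) and (22), and rearrange:
$$E\le O(\langle\mu,\xi\rangle+\eta)+\tfrac17\big(\mathrm{loss}(\mu)+|\rho-\rho^*|\big).\tag{23}$$

From now on, $\mu$ ranges over two normalized flows of the true model. One is an optimal flow $\mu^*$. The other is the flow $\mu^\pi$ of a worst recurrent class of $\hat\pi$. Over these two flows, define
$$\bar\xi=\max_\mu\langle\mu,\xi\rangle,\qquad\mathcal V=\max_\mu\langle\mu,P(\Delta h^*)^2\rangle.$$
Let $\bar E$ be the larger value of $E$ for $(\rho,f)=(\hat\rho,\hat h)$.

The residual $\hat T(\hat\rho,\hat h)$ is nonpositive and vanishes on the pairs of $\hat\pi$. So (1) gives $\rho^*\le\hat\rho+\bar E$ and $\langle\mu^\pi,r\rangle\ge\hat\rho-\bar E$. Consequently $|\hat\rho-\rho^*|\le\bar E$ and $\mathrm{loss}(\mu^\pi)\le2\bar E$. The last term of (23) is then at most $3\bar E/7$, and we conclude that
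$$|\hat\rho-\rho^*|+\mathrm{loss}(\mu^\pi)\lesssim\bar\xi+\eta.\tag{24}$$
Averaging (20) gives
$$\bar\xi\lesssim\eta\mathcal V/G+\omega(G).\tag{25}$$
Since $P\Delta h^*\le c$, Lemma 2 gives $\mathcal V\le2H$. Therefore $\bar\xi\lesssim\omega(G_0)$, and for large $\Gamma$ we have $\bar\xi\le1$ and $m\ge1/2$.

**Step 3: Replacing $H$ by $\hat H$.** Let $\rho=\hat\rho+\epsilon m$, and let $f$ attain the minimum in (17). Then $\mathrm{sp}(f)\le2\hat H$. For both flows, (23) and (24) give $E\lesssim\bar\xi+\epsilon$. By (22) and Lemma 2,
$$\langle\mu,P(\Delta(f-h^*))^2\rangle\lesssim D(\bar\xi+\epsilon).$$
Also $P\Delta f\le\rho c+|\hat T(\rho,f)-T(\rho,f)|$, so Lemma 2 gives $\langle\mu,P(\Delta f)^2\rangle\lesssim\hat H$.

With $G_1=\hat H+\epsilon D$, these two bounds imply $\mathcal V\lesssim G_1+D\bar\xi$. Substituting in (25) with $G=G_1$ gives
$$\bar\xi\lesssim\omega(G_1)+(\eta/\epsilon)\,\bar\xi.$$
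Since $\eta/\epsilon=\Gamma^{-1/2}$, the last term can be absorbed. Thus $\bar\xi\lesssim\omega(G_1)$.

**Step 4: Correctness and stopping.** Suppose the algorithm stops. By (18) and Lemma 4, with $M$ the empirical model, $D\le K_1\hat D$. Hence (19) holds. Moreover, (18) gives $G_1/(Sv)\lesssim\epsilon^2/\Gamma=\eta^2$, so $\omega(G_1)\lesssim\eta$. Step 3 and (24) yield $\mathrm{loss}(\mu^\pi)\lesssim\epsilon/\sqrt\Gamma$. This is at most $\epsilon$ for large $\Gamma$.

Now suppose $v\ge u$. Then (19) holds and $\omega(G_0)\lesssim\eta$. Steps 1 and 2 give $x+|\hat\rho-\rho^*|\lesssim\eta$, so $\rho^*+x\le\hat\rho+\epsilon m$. By (21), $f_0$ is feasible in (17). Therefore $\hat H\lesssim H+\epsilon D$, while $\hat D\le K_1D$. These constants do not depend on $K_2$, so (18) holds if $K_2$ is large enough.

The algorithm thus stops no later than the time at which level $u$ is reached. Theorem 1 gives the stated price. ∎

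**Remark 2.** When $S=1$ we have $H=D=1$, and the price is $\tilde O(A/\epsilon^2)$. This is a PAC guarantee for the bandit model of [1] with dependent rewards and costs, measured in price. When all costs equal one and rewards lie in $[0,1]$, the price is the number of steps and $\epsilon$ is the usual additive error in average reward.

## V. Lower Bound of the Price

### A. A Fundamental Lower Bound

The construction adapts the two-state example of [13]. Its first half uses the hypotheses of Mannor and Tsitsiklis [20] and the change-of-measure inequality of [21].

**Theorem 3:** *Let $S\ge4$, $A\ge2$, $5\le H_0\le D_0$, $\epsilon\le1/100$ and $\delta\le1/32$. Consider an algorithm that is $(\epsilon,\delta)$-PAC on all instances satisfying Assumption 1 with $H\le H_0$ and $D\le D_0$. It may know these bounds and may return a randomized stationary policy. On some such instance, with probability at least $1/2$, it pays*
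$$\Omega\Big(\frac{SAH_0}{\epsilon^2}\log\frac1\delta+\frac{SAD_0}{\epsilon}\Big).$$

*Proof:* The states are $1,\dots,S-1$ and a special state $g$. In each state $i<S-1$, one action moves to $i+1$ with zero cost and reward. The other pairs outside $g$ are *trials*, indexed by $j=0,\dots,N$, where $N=(S-1)(A-1)\ge\max\{3,SA/3\}$.

Trial $j$ costs one. It leads to $g$ with probability $p_j$ and to state 1 otherwise. Every action in $g$ costs one, leads to state 1 with probability $1/b$, and otherwise stays in $g$.

A stationary policy determines the probability $w_j$ that its first trial after state 1 is $j$. These weights do not depend on the $p_j$. We prove the two terms separately, which suffices.

**Step 1: The first term.** Let $b=H_0-1$. Give reward one in $g$ and zero elsewhere. Set $p_j=y_j/b$ with $y_j\in[1,2]$. Then $H\le D\le H_0$. A policy has ratio $y/(1+y)$, where $y=\sum_jw_jy_j$. This function has slope at least $1/9$ on $[1,2]$.

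In the base instance, $y_0=1+20\epsilon$ and all other $y_j$ equal one. Alternative $j\ge1$ changes $y_j$ to $1+40\epsilon$. An $\epsilon$-optimal policy must have $w_0>1/2$ in the base instance and $w_0\le1/2$ in every alternative.

Suppose that on the base instance the algorithm stops within price $Q$ with probability at least $1/2$. Truncate it before its price exceeds $Q$, and let $n_j$ count the plays of trial $j$. The event that it stops in time with $w_0>1/2$ has probability at least $1/2-\delta$ in the base instance, and at most $\delta$ in alternative $j$.

The KL divergence of one outcome of trial $j$ is $O(\epsilon^2/b)$. The chain rule and data processing give
$$\mathbb E[n_j]\cdot O(\epsilon^2/b)\ge\Big(\frac12-\delta\Big)\log\frac1\delta-\log2\ge\frac15\log\frac1\delta.$$
Since $\sum_jn_j\le Q$, we get $Q\gtrsim Nb\,\epsilon^{-2}\log(1/\delta)$.

**Step 2: The second term.** Let $b=D_0-1$. Give reward one to the trials and zero in $g$. Set $p_0=1$ and $p=4\epsilon/b$. In the reference instance, $p_j=p$ for all $j\ge1$. Instance $j$ changes $p_j$ to zero.

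Instance $j$ has $\rho^*=1$ and $D=D_0$. It also has $H=1$, because $f=0$ is feasible in (2). A policy has ratio $1/(1+b\sum_iw_ip_i)$, so an $\epsilon$-optimal policy needs $w_j>1/2$.

Suppose that on every instance $j$ the algorithm stops within price $Q$ with probability at least $1/2$. Put $n_0=\lceil1/(10p)\rceil$. Let $F_j$ be the event that, within price $Q$, it either plays trial $j$ a total of $n_0$ times or stops with $w_j>1/2$. Then $\mathbb P_j(F_j)\ge15/32$.

The event $F_j$ is decided after at most $n_0$ outcomes of trial $j$. Since $p\le1/100$,
$$\mathbb P_{\rm ref}(F_j)\ge(1-p)^{n_0}\,\mathbb P_j(F_j)\ge0.89\cdot\tfrac{15}{32}\ge\tfrac25.$$
At most $1+Q/n_0$ of these events can occur together. Thus $2N/5\le1+Q/n_0$, and $Q\ge Nn_0/15\gtrsim Nb/\epsilon$. ∎

### B. Discussions

Theorems 2 and 3 agree up to logarithmic factors in their dependence on $A$, $H$, $D$ and $\epsilon$. They also agree in $S$ when $\epsilon\le H/(SD)$. The remaining factor $S$ comes from (9), which holds for all functions $f$ at once.

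No such upper bound is possible for the number of steps. Modify every action so that, with probability $1-\theta$, it leaves the state unchanged and produces no reward or cost. This preserves Assumption 1 and the values of $\rho^*$, $H$ and $D$, but multiplies the expected number of steps needed by $1/\theta$. The bound of Theorem 2 is unchanged.

## VI. Conclusion

We extended reward-cost ratio identification from arms to policies of finite communicating semi-Markov decision processes. Under Assumption 1, a near-optimal policy can be found along one trajectory at price $\tilde O(SAH/\epsilon^2+S^2AD/\epsilon)$. The algorithm needs no instance parameters, and the bound has no further dependence on small costs or rare transitions. The first term is optimal up to logarithms. Whether the second can be reduced to $SAD/\epsilon$ remains open.
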